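# Necessary and sufficient conditions for the propagation of Gaussian concentration under diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion on $\mathbb R^d$ *propagates* the Gaussian concentration bound (GCB) on a finite time interval if every initial law with GCB, started at any time, keeps GCB with a bounded constant. Chazottes, Collet and Redig proved propagation for bounded noise and drifts whose outward radial part grows at most linearly. For locally Lipschitz coefficients, we replace this sufficient condition by three characterizations.

If the coefficients are of size $e^{o(|x|^2)}$, propagation is equivalent to the existence of a Lyapunov function whose logarithm is comparable to $1+|x|^2$. The noise may be unbounded and degenerate. If the noise is bounded and uniformly elliptic, and the one-sided Lipschitz constant of the drift on the ball of radius $R$ is $O(R^2)$, propagation is equivalent to a linear bound for a controlled ordinary differential equation. Both growth restrictions are optimal. For time-homogeneous, non-degenerate, non-explosive diffusions on the line, we give an explicit test with no growth restriction. Finally, under the original hypotheses, we find the worst-case concentration constant up to a universal factor.

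**Key-words:** Gaussian concentration, Markov diffusions, converse Lyapunov theorem, controlled differential equations, coupling, scale function, speed measure.

## 1 Introduction

*Background.* A probability measure $\mu$ satisfies GCB with constant $D$ if
$$\log\mu\big(e^{f-\mu(f)}\big)\le D\operatorname{lip}(f)^2$$
for every Lipschitz function $f$. Chazottes, Collet and Redig [CCR] asked when this property survives the evolution
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t.\tag{1.1}$$
Their general answer [CCR, Theorem 3.1] is that it survives if
$$\|\sigma(t,x)\|\le m(t),\qquad \langle x,b(t,x)\rangle\le\alpha(t)|x|+\beta(t)|x|^2\tag{1.2}$$
for continuous nonnegative functions $m,\alpha,\beta$.

Time-homogeneous equations of this kind, started at a point, had been treated on path space by Djellout, Guillin and Wu [DGW, Section 4]. Bounds uniform in time follow from contraction at large distances [CGM, Mo]. The widest sufficient conditions we know are the Lyapunov conditions for exponential moments of [CHJ] and [HHM, Corollary 3.3]. Related conditions give Gaussian moments for reversible measures [Liu]. Our aim is to find conditions for propagation which are also necessary.

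*Two oscillators.* Take $d=2$, $\sigma=I$, and the drifts
$$b(x)=(x_2^3,-x_1^3),\qquad \tilde b(x)=(x_2,-x_1^3).\tag{1.3}$$
Both are Hamiltonian, both violate (1.2), and neither diffusion explodes. We will see that the first propagates GCB and the second does not. What separates them is whether the solutions of $\dot y=b(y)+u$ satisfy
$$|y(t)|\le G\big(1+|y(0)|+\|u\|_{L^2}\big)$$
on bounded time intervals. This inequality decides the question for every polynomial drift of degree at most three, in every dimension, with any bounded uniformly elliptic noise.

The idea that tails are governed by the cost of controls comes from Freidlin–Wentzell theory [FW]. It also guides the recent tail estimates of [BGW] for equations with bounded smooth coefficients and fractional noise. Here the noise is not small and the drift may be superlinear. The principle can then fail in both directions, and we locate the growth rate at which it starts to fail.

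*Outline of the paper.* Section 2 contains the definitions and a uniform boundedness lemma. Section 3 gives the Lyapunov characterization (Theorem 3.1), whose new part is necessity. It also gives the optimal order of the constant under (1.2). Section 4 proves the deterministic criterion (Theorem 4.1), for bounded noise and under a one-sided regularity condition on the drift.

Section 5 treats time-homogeneous, non-degenerate diffusions on the line (Theorem 5.1). This is the only case in which we also characterize bounds uniform in time. Section 6 shows that the growth conditions of Sections 3 and 4 cannot be relaxed. An approximation lemma is proved in the appendix.

## 2 Setting and main questions

### 2.1 Gaussian concentration and Gaussian moments

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix. The letter $\kappa$ denotes universal constants, while $C,c>0$ may depend on the equation.

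Let $\mu$ be a probability measure on $\mathbb R^d$, or on a path space $\mathscr C([s,T],\mathbb R^d)$ with the supremum norm. Let $D(\mu)\in[0,\infty]$ be its best GCB constant, taken infinite if $\mu$ has no first moment. Put
$$N(\mu)=\inf\big\{r>0:\ \mu\big(e^{|x|^2/r^2}\big)\le2\big\}.$$
We use the same notation for random variables, on which $N$ is a norm. We have
$$D(\mu)\le\kappa N(\mu)^2,\qquad N(\mu)\le\kappa\big(\sqrt{D(\mu)}+\mu(|x|)\big).\tag{2.1}$$
The first inequality follows from [DGW, Theorem 2.3] or [CCR, Theorem 2.1]. The second follows from Chernoff's bound for $x\mapsto|x|$. Applied to the lower tail, that bound also gives
$$\mu(|x|\le\rho)\ge\tfrac14\quad\Longrightarrow\quad\mu(|x|)\le\rho+3\sqrt{D(\mu)}.\tag{2.2}$$
Finally, $\mu(|x|\ge R)\le2e^{-R^2/N(\mu)^2}$. Conversely, a tail bound $Ae^{-R^2/B^2}$ for all $R>0$ implies $N(\mu)\le B\sqrt{1+A}$.

### 2.2 The class of diffusions

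Fix $T<\infty$. Our standing assumption is the following.

**(H)** The maps $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ and $\sigma:[0,T]\times\mathbb R^d\to\mathbb R^{d\times d}$ are continuous, and locally Lipschitz in $x$ uniformly in $t$.

Then (1.1) has a unique solution up to explosion. We write $\mathbb P_{s,x}$ when $X_s=x$, and $\tau_R=\inf\{t\ge s:|X_t|\ge R\}$. If $X_s$ has law $\mu$, the law of $X_t$ is $\mu_{s,t}$. The index $s=0$ is omitted. We set
$$a=\tfrac12\sigma\sigma^\top,\qquad L=\sum_i b_i\partial_i+\sum_{i,j}a_{ij}\partial_i\partial_j.$$

**Definition 2.1.** GCB *propagates* on $[0,T]$ if no solution explodes in $[0,T]$, whatever its starting time and point, and
$$D(\mu)<\infty\quad\Longrightarrow\quad\sup_{0\le s\le t\le T}D(\mu_{s,t})<\infty.$$
It *propagates on path space* if the same holds with $\mu_{s,t}$ replaced by the law of $(X_t)_{s\le t\le T}$.

The second property implies the first, because evaluation at time $t$ is 1-Lipschitz. We address three questions.

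- **(Q1)** Which equations propagate GCB?
- **(Q2)** Can this be decided without searching for a Lyapunov function?
- **(Q3)** How large can $D(\mu_t)$ be?

### 2.3 A uniform boundedness lemma

Definition 2.1 allows the bound to depend on $\mu$ in any way. The next lemma makes it quantitative.

**Lemma 2.1.**

1. *Let $(K_i)$ be a family of Markov kernels from $\mathbb R^d$ to spaces as above. Suppose that $\sup_iN(\mu K_i)<\infty$ whenever $N(\mu)<\infty$. Then there are $C,c>0$ such that $K_i(x,\{|\cdot|\ge R\})\le Ce^{|x|^2-cR^2}$ for all $i,x,R$.*
2. *If GCB propagates, there are $C,c>0$ such that, for all $s\le t\le T$, $x$ and $R>0$,*
$$\mathbb P_{s,x}(|X_t|\ge R)\le Ce^{|x|^2-cR^2}.\tag{2.3}$$
*If it propagates on path space, the same bound holds for $\mathbb P_{s,x}(\tau_R\le T)$.*

**Proof.** 1. Otherwise, for each $n\ge1$ there are $i_n,x_n,R_n$ with
$$K_{i_n}(x_n,\{|\cdot|\ge R_n\})>4^ne^{|x_n|^2-R_n^2/n}.$$
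Let $\mu$ put mass $2^{-n}e^{-|x_n|^2}$ at each $x_n$, and the remaining mass at $0$. Then $N(\mu)\le1$, so $N(\mu K_i)\le M$ for some $M$ and all $i$. Hence $2^ne^{-R_n^2/n}<2e^{-R_n^2/M^2}$, which is false for $n\ge M^2$.

2. Continuous dependence on the initial data, for the equation cut off outside a large ball, shows that $s\mapsto\mathbb P_{s,0}(\tau_\rho\le T)$ is upper semicontinuous. It decreases to $0$ as $\rho\to\infty$. By Dini's theorem, some $\rho$ makes it at most $1/2$ for all $s$.

Let $(K_i)$ be the transition kernels, or the path kernels in the second case. Let $N(\mu)<\infty$ and $\mu'=(\mu+\delta_0)/2$. The constants $D(\mu'K_i)$ are bounded, and each $\mu'K_i$ gives mass at least $1/4$ to the ball of radius $\rho$. By (2.1) and (2.2), the norms $N(\mu'K_i)$ are bounded. Since $\mu K_i\le2\mu'K_i$, so are the norms $N(\mu K_i)$, and part 1 applies. ∎

## 3 A characterization of propagation

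### 3.1 The general result

Put $\Gamma(R)=1+\sup\{|b(t,x)|+\|\sigma(t,x)\|:t\le T,\ |x|\le R\}$. The last assertion below uses the condition

**(G)** $\log\Gamma(R)=o(R^2)$ as $R\to\infty$.

**Theorem 3.1.** *Under (H), the following are equivalent.*

**(a)** *GCB propagates on path space.*

**(b)** *There are $\delta\in(0,T]$, $c>0$ and $K\ge1$ such that, for all $s,x$,*
$$\mathbb P_{s,x}\big(\tau_R\le(s+\delta)\wedge T\big)\le e^{-cR^2}\qquad\text{whenever }R\ge K(1+|x|).$$

**(c)** *There are a positive $U\in\mathscr C^{1,2}([0,T]\times\mathbb R^d)$ and constants $c_1>0$, $c_2\ge1$, $\gamma\ge0$ such that*
$$c_1(1+|x|^2)\le\log U\le c_2(1+|x|^2),\qquad(\partial_t+L)U\le\gamma(1+|x|^2)\,U.$$

*When they hold, $U$ can be chosen $\mathscr C^\infty$, and independent of $t$ if $b$ and $\sigma$ are. Moreover GCB propagates, with*
$$D(\mu_{s,t})\le\kappa\,\frac{c_2}{c_1}\,e^{\gamma(t-s)/c_1}\big(1+D(\mu)+\mu(|x|)^2\big).\tag{3.1}$$
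*Conversely, if (G) holds and GCB propagates, then (a), (b) and (c) hold.*

Condition (c) is a Gaussian analogue of Khasminskii's non-explosion test [Kh]. Its sufficiency is the supermartingale argument used in [CCR, CHJ, HHM], which we repeat to obtain (3.1).

**Proof.** *(c) implies (a) and (3.1).* Let
$$\theta_0=\frac1{c_2(1+N(\mu))^2},\qquad\theta(t)=\theta_0e^{-\gamma(t-s)/c_1}.$$
As $\theta\le1$, concavity gives
$$(\partial_t+L)U^{\theta}\le U^\theta\big(\dot\theta\log U+\theta\gamma(1+|x|^2)\big)\le0.$$
By optional stopping,
$$\mathbb P_{s,x}(\tau_R\le t)\le\exp\big(\theta_0c_2(1+|x|^2)-\theta(t)c_1R^2\big).$$
This excludes explosion. Integrating against $\mu$ bounds the tail of $\sup_{[s,t]}|X|$ by $2e\cdot e^{-\theta(t)c_1R^2}$. Now use (2.1).

*(a) implies (b).* Apply Lemma 2.1 and take $K$ large.

*(b) implies (c).* We construct one supersolution for each scale and glue them together. Put
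$$\nu=\min(c/4,\delta),\qquad\varepsilon=\nu/(8K)^2,\qquad R_n=(8K)^nR_0,$$
where $R_0\ge2$ is so large that $e^{\varepsilon R_0^2}\ge8$.

For $n\ge1$, apply Lemma A.1 with $R=R_n/2$, $\lambda=R_n^2$ and $\eta=e^{-\nu R_n^2}$. It gives a smooth function $w_n$ with $0\le w_n\le2$ and $(\partial_t+L)w_n\le R_n^2w_n$, such that $w_n\ge1$ for $|x|\ge3R_n/4$. If $|x|\le2R_{n-1}$, then $K(1+|x|)\le R_n/2$, and (b) yields
$$w_n(s,x)\le e^{-cR_n^2/4}+e^{-\delta R_n^2}+\eta\le3e^{-\nu R_n^2}.$$
Set $u_n=e^{\varepsilon R_n^2}(1+e^{\nu R_n^2}w_n)$. Then $(\partial_t+L)u_n\le R_n^2u_n$, and
$$\begin{aligned}
&e^{\varepsilon R_n^2}\le u_n\le3e^{(\varepsilon+\nu)R_n^2}&&\text{everywhere},\\
&u_n\le4e^{\varepsilon R_n^2}&&\text{for }|x|\le2R_{n-1},\\
&u_n\ge e^{(\varepsilon+\nu)R_n^2}&&\text{for }|x|\ge3R_n/4.
\end{aligned}$$
Since $\varepsilon R_{n+1}^2=\nu R_n^2$, these bounds imply
$$u_n\ge2u_{n+1}\quad\text{and}\quad u_{n+2}\ge2u_{n+1}\qquad\text{for }3R_n/4\le|x|\le2R_n.\tag{3.2}$$

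Choose a smooth probability density $\rho$ supported in $[1/2,2]$ with mean $1$. For $p,q>0$ define a smoothed minimum by
$$\Pi(p,q)=\int\min(rp,q)\,\rho(r)\,dr.$$
This function is smooth, concave, homogeneous of degree one, and nondecreasing in each variable. It lies between $\frac12\min(p,q)$ and $\min(p,q)$. It equals $\min(p,q)$ when one argument is at least twice the other.

Define $U=\Pi(u_1,u_2)$ for $|x|\le R_1$, and $U=\Pi(u_n,u_{n+1})$ for $R_{n-1}\le|x|\le R_n$, $n\ge2$. By (3.2), both definitions give $u_{n+1}$ near $|x|=R_n$, so $U$ is smooth. On the $n$-th region, concavity, monotonicity and Euler's identity give
$$(\partial_t+L)U\le R_n^2\,u_n\,\partial_1\Pi+R_{n+1}^2\,u_{n+1}\,\partial_2\Pi\le R_{n+1}^2U.$$
On that region $\log U$, $R_{n+1}^2$ and $1+|x|^2$ are comparable, uniformly in $n$. This proves (c). In the time-homogeneous case the $w_n$ can be taken independent of $t$, and then so is $U$.

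*Propagation and (G) imply (b).* Let $R>\max(1,|x|)$ and $h=1/(8\Gamma(R+1)^2)$. Take a grid $s=t_0<\dots<t_n=T$ of mesh at most $h$, with $n\le1+T/h$.

Follow the process from $\tau_R$ to the next grid time, stopping it if it moves a distance $1$. Its drift contributes at most $1/8$. By Doob's inequality, its martingale part reaches size $1/2$ with conditional probability at most $4\Gamma(R+1)^2h=1/2$. So with conditional probability at least $1/2$, we have $|X|\ge R-1$ at the next grid time. By (2.3),
$$\mathbb P_{s,x}(\tau_R\le T)\le2\sum_{j=1}^n\mathbb P_{s,x}(|X_{t_j}|\ge R-1)\le2nCe^{|x|^2-c(R-1)^2}.$$
Under (G) we have $n=e^{o(R^2)}$, and (b) follows for $K$ large. ∎

### 3.2 Examples and the optimal constant

The function $U=e^{\varepsilon(1+|x|^2)}$ satisfies (c) as soon as
$$2\langle x,b\rangle+\|\sigma\|^2+2\varepsilon|\sigma^\top x|^2\le C(1+|x|^2).$$
This covers (1.2), so Theorem 3.1 contains [CCR, Theorem 3.1]. It also covers unbounded noise, such as $\sigma=(1+|x|^2)^qI$ with $b=-(1+|x|^2)^{2q}x$ and $q>0$.

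Under (1.2), the constant obtained in [CCR] is exponential in $\mu(|x|)^2$ and in $d\int_0^tm^2$. The following elementary bound is independent of $d$ and answers (Q3) for this class.

**Proposition 3.1.** *Assume (H) and (1.2). Put*
$$B(t)=\int_0^t\beta,\qquad A=\int_0^t\alpha e^{-B},\qquad V=\int_0^tm^2e^{-2B}.$$
*Then*
$$D(\mu_t)\le\kappa\,e^{2B(t)}\big(N(\mu)^2+A^2+V\big).$$
*For any $d,m,\alpha,\beta,t$ and any prescribed value $N(\mu)>0$, some equation satisfying (H) and (1.2), and some $\mu$, attain this bound up to a universal factor.*

**Proof.** The drift of $Y_r=e^{-B(r)}X_r$ has outward radial component at most $\alpha e^{-B}$. For $v>V$, Itô's formula applied to $(|Y|^2+v)^{1/2}$ gives
$$|Y_t|\le|X_0|+\tfrac32\sqrt v+A+M_t,$$
where $M$ is a continuous martingale with $\langle M\rangle_t\le V$. Thus $N(M_t)\le\kappa\sqrt V$. Let $v\downarrow V$, and use the triangle inequality for $N$ and (2.1).

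For the lower bound, take $\mu=\frac12(\delta_{\eta e_1}+\delta_{-\eta e_1})$, so that $N(\mu)=\eta/\sqrt{\log2}$. With $\sigma=0$ and $b=\beta x+\alpha x/\max(|x|,\eta)$, the first coordinate of $X_t$ has variance $e^{2B(t)}(\eta+A)^2$. With $\sigma=m\,e_1e_1^\top$ and $b=\beta x$, it has variance at least $e^{2B(t)}V$. In both cases $D(\mu_t)$ is at least half this variance. ∎

## 4 A deterministic criterion

### 4.1 Linear gain and coupling

**Definition 4.1.** The drift $b$ has *linear gain* on $[0,T]$ if there is $G\ge1$ with the following property. For all $s\le t\le T$ and $u\in L^2([s,t],\mathbb R^d)$, every solution on $[s,t]$ of $\dot y(r)=b(r,y(r))+u(r)$ satisfies
$$|y(t)|\le G\big(1+|y(s)|+\|u\|_{L^2}\big).$$

**Condition 4.1.** There is $\Lambda\ge1$ such that, for all $t\le T$, $R\ge1$ and $|x|,|y|\le R$,
$$\langle b(t,x)-b(t,y),x-y\rangle\le\Lambda\big(R^2|x-y|^2+1\big).$$

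This holds if $b$ is $\mathscr C^1$ in $x$ and the symmetric part of its Jacobian is at most $C(1+|x|^2)I$. It therefore holds for polynomial drifts of degree at most three. It is preserved by adding a field of linear growth, or a field $-\nabla V$ with $V$ convex. By itself it does not exclude explosion.

**Theorem 4.1.** *Assume (H), Condition 4.1, and $\|\sigma\|\le m$ for a constant $m>0$.*

1. *If $b$ has linear gain, then GCB propagates, even on path space.*
2. *If $\sigma\sigma^\top\ge m_0^2I$ for some $m_0>0$ and GCB propagates, then $b$ has linear gain.*

In particular, under Condition 4.1, propagation for one bounded uniformly elliptic $\sigma$ implies propagation for every bounded $\sigma$ satisfying (H).

In part 1 a controlled trajectory is made to follow the diffusion. In part 2 the diffusion is made to follow a controlled trajectory. Coupling by a linear feedback, paid for through Girsanov's theorem, is borrowed from asymptotic coupling [Ha]. The useful feature here is that a feedback of strength $R^2$ costs $O(R^2\delta)$ during a time $\delta$, which is a small fraction of the Gaussian cost $R^2$.

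**Lemma 4.1.** *Under the assumptions of Theorem 4.1, let $R\ge1$, $k=2\Lambda R^2$ and $A=2\Lambda(2\Lambda+m^2)$. Let $X,Y$ be continuous adapted processes with $|X|,|Y|\le R$ up to a stopping time $\zeta\le T$. Suppose that $Z=X-Y$ satisfies $Z_s=0$ and*
$$dZ=\big(b(t,X)-b(t,Y)-kZ\big)dt+\sigma(t,X)\,dW\qquad\text{on }[s,\zeta].$$
*Then, on $[s,\zeta]$,*
$$k|Z_t|^2+\int_s^t|kZ_r|^2dr\le AR^2(t-s)+M_t,$$
*where $M$ is a continuous martingale with $M_s=0$ and $\langle M\rangle_t\le4m^2\int_s^t|kZ_r|^2dr$.*

**Proof.** Itô's formula and Condition 4.1 give
$$d|Z|^2\le\big(-k|Z|^2+2\Lambda+m^2\big)dt+2\langle Z,\sigma\,dW\rangle.$$
Multiply by $k$ and integrate. ∎

**Proof of Theorem 4.1.** *Part 1.* We verify condition (b) of Theorem 3.1. Let $X_s=x$, $R\ge2G(1+|x|)$ and $k=2\Lambda R^2$. Let $Y$ solve the random differential equation
$$\dot Y=b(t,Y)+u,\qquad u=k(X-Y),\qquad Y_s=x.$$
Let $\zeta$ be the minimum of $(s+\delta)\wedge T$ and the first time at which $|X|$ or $|Y|$ reaches $R$. Lemma 4.1 applies. Put
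$$\xi=\sup_{s\le t\le\zeta}\Big(M_t-\frac{\langle M\rangle_t}{8m^2}\Big).$$
The exponential martingale inequality gives $\mathbb P(\xi\ge h)\le e^{-h/(4m^2)}$, and the lemma gives
$$k|Z_\zeta|^2+\tfrac12\|u\|_{L^2(s,\zeta)}^2\le AR^2\delta+\xi.$$

Suppose that $\tau_R\le(s+\delta)\wedge T$. Then $\max(|X_\zeta|,|Y_\zeta|)=R$. Applying linear gain to the path of $Y$, we obtain
$$R\le|Y_\zeta|+|Z_\zeta|\le\frac R2+(G+1)\sqrt{2(AR^2\delta+\xi)}.$$
Choose $\delta\le T$ with $A\delta\le1/(16(G+1)^2)$. The last inequality then forces $\xi\ge R^2/(16(G+1)^2)$. Hence (b) holds with $K=2G$ and $c=1/(64m^2(G+1)^2)$.

*Part 2.* Let $C,c$ be the constants of (2.3), and put
$$\delta=\min\Big(\frac1{4A},\frac{c\,m_0^2}{64A}\Big).$$
It suffices to prove linear gain, with one constant, on all intervals of length at most $\delta$. Iterating $\lceil T/\delta\rceil$ times then gives the general case.

Let $y$ be a controlled trajectory on such an interval $[s,t]$. Put $x=y(s)$ and $R=\max_{[s,t]}|y|$. We will bound $R$. We may assume $R\ge1$ and, after shortening the interval, $|y(t)|=R$.

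Work under $\mathbb P=\mathbb P_{s,x}$. Put $Z=X-y$ and $k=2\Lambda(2R)^2$. Let $\zeta$ be the minimum of $t$ and the first time at which $|Z|=R/2$. Define
$$\phi_r=\sigma(r,X_r)^{-1}\big(u(r)-kZ_r\big)\mathbf 1_{\{r\le\zeta\}}.$$
The integral $\int_s^t|\phi_r|^2dr$ is bounded by a deterministic constant. Girsanov's theorem therefore gives a probability $\mathbb Q$ under which $W-\int\phi\,dr$ is a Brownian motion. Under $\mathbb Q$, the process $Z$ satisfies the hypotheses of Lemma 4.1 with $2R$ in place of $R$. Thus
$$\mathbb E_{\mathbb Q}\Big[k|Z_\zeta|^2+\int_s^\zeta|kZ_r|^2dr\Big]\le4AR^2\delta.\tag{4.1}$$
It follows that $\mathbb Q(|Z_\zeta|\ge R/2)\le16A\delta/k\le1/2$. So the event $E=\{|X_t|\ge R/2\}$ has $\mathbb Q(E)\ge1/2$.

By (4.1), the relative entropy satisfies
$$H(\mathbb Q|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\int_s^t|\phi_r|^2dr\le m_0^{-2}\big(\|u\|_{L^2}^2+4AR^2\delta\big).$$
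Combining the entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le H(\mathbb Q|\mathbb P)+\log2$ with (2.3), we get
$$\frac{cR^2}4-|x|^2-\log C\le\log\frac1{\mathbb P(E)}\le\frac{2\|u\|_{L^2}^2}{m_0^2}+\frac{cR^2}8+2\log2.$$
Hence $R\le G_0(1+|x|+\|u\|_{L^2})$, where $G_0$ depends only on $C,c,m_0$. ∎

### 4.2 Examples

Both drifts in (1.3) are cubic, so they satisfy Condition 4.1.

**Example 1.** The flow of $(x_2^3,-x_1^3)$ preserves the norm $|x|_4=(x_1^4+x_2^4)^{1/4}$. Along a controlled trajectory we therefore have $\frac d{dt}|y|_4\le|u|$ almost everywhere. This gives linear gain, so GCB propagates for every bounded noise. Yet $\langle x,b(x)\rangle$ is positive and of order $|x|^4$ on the ray $x_2=2x_1>0$.

**Example 2.** The flow of $(x_2,-x_1^3)$ carries $(r,0)$ to $(0,-r^2/\sqrt2)$ in a time proportional to $1/r$. Linear gain fails on every interval. Hence no bounded uniformly elliptic noise gives propagation.

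## 5 An explicit test in dimension one

### 5.1 Statement

In this section $d=1$, the coefficients are locally Lipschitz and independent of time, $\sigma$ does not vanish, and the process does not explode. With $B(x)=\int_0^xb/a$, the scale and speed measures are
$$\mathfrak s(dx)=e^{-B(x)}dx,\qquad\mathfrak m(dx)=\frac{e^{B(x)}}{a(x)}dx.$$
We write $\mathfrak s(z,y)$ and $\mathfrak m(z,y)$ for the masses of the interval $(z,y)$. For $\lambda>0$ and $x\le y$, define
$$H^-_\lambda(y)=\inf_{z<y}\Big(\frac1{\mathfrak s(z,y)}+\lambda\,\mathfrak m(z,y)\Big),\qquad H^+_\lambda(y)=\inf_{z>y}\Big(\frac1{\mathfrak s(y,z)}+\lambda\,\mathfrak m(y,z)\Big),$$
$$I_\lambda(x,y)=\int_x^yH_\lambda^-\,d\mathfrak s,\qquad J_\lambda(x,y)=I_\lambda(x,y)+\log\Big(1+\frac{H^-_\lambda(y)}{H^+_\lambda(y)}\Big).$$
The term $I_\lambda$ measures the difficulty of reaching $y$. The logarithm measures the difficulty of staying above $y$.

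We say that such a quantity $F(r,K)$ *has quadratic growth* if $\liminf_{r\to\infty}F(r,K)/r^2>0$ for some $K>1$, and the same is true for the reflected diffusion $-X$.

**Theorem 5.1.** *Under the assumptions of this section, for every $T>0$:*

1. *GCB propagates on $[0,T]$ if and only if $\inf_{\lambda\ge r^2}J_\lambda(r,Kr)$ has quadratic growth.*
2. *It propagates on path space if and only if $I_{r^2}(r,Kr)$ has quadratic growth.*
3. *One has $\sup_{t\ge0}\big(D(\mu_t)+\mu_t(|x|)\big)<\infty$ for every $\mu$ with GCB if and only if $\inf_{\lambda>0}J_\lambda(r,Kr)$ has quadratic growth.*

### 5.2 From the resolvent to fixed times

We recall some classical facts [IM, Chapter 4], [BS, Chapter II]. In this subsection a prime denotes $d/d\mathfrak s$. Let $\psi$ and $\varphi$ be the increasing and decreasing positive fundamental solutions of $Lf=\lambda f$. Both are convex in the scale variable. Put
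$$p=\psi'/\psi,\qquad q=-\varphi'/\varphi,\qquad\varrho=q/(p+q).$$
The hitting time $T_y$ of $y$ satisfies
$$\mathbb E_xe^{-\lambda T_y}=\frac{\psi(x)}{\psi(y)}=\exp\Big(-\int_x^yp\,d\mathfrak s\Big),\qquad x\le y.\tag{5.1}$$
The process has a symmetric transition density $h_t(x,z)$ with respect to $\mathfrak m$, and $h_t(y,y)$ is nonincreasing in $t$. For $x\le z$, its Laplace transform at $\lambda$ is $\psi(x)\varphi(z)/w$, where $w=\psi\varphi(p+q)$ is constant. As $+\infty$ is inaccessible, $\lambda\int_y^\infty\varphi\,d\mathfrak m=-\varphi'(y)$. Consequently
$$Q_\lambda(x,y):=\int_0^\infty\lambda e^{-\lambda t}\,\mathbb P_x(X_t>y)\,dt=\frac{\psi(x)}{\psi(y)}\,\varrho(y),\qquad x\le y.\tag{5.2}$$
By pathwise comparison, $\mathbb P_x(X_t>y)$ is nondecreasing in $x$.

The next lemma is a version of the Kac–Krein estimates for strings [KK].

**Lemma 5.1.** *We have $p\le H^-_\lambda\le4p$ and $q\le H^+_\lambda\le4q$. Hence, for $x\le y$,*
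$$\tfrac14I_\lambda\le-\log\mathbb E_xe^{-\lambda T_y}\le I_\lambda,\qquad\tfrac14J_\lambda\le-\log Q_\lambda\le4J_\lambda.$$

**Proof.** For $z<y$, convexity and monotonicity give
$$\psi'(y)=\psi'(z)+\lambda\int_z^y\psi\,d\mathfrak m\le\psi(y)\Big(\frac1{\mathfrak s(z,y)}+\lambda\mathfrak m(z,y)\Big).$$
So $p\le H_\lambda^-$.

Suppose that $\psi(z)=\psi(y)/2$ for some $z<y$. The identity above gives $\lambda\mathfrak m(z,y)\le2p(y)$, and convexity gives $1/\mathfrak s(z,y)\le2p(y)$. If there is no such $z$, the identity gives $\lambda\mathfrak m(-\infty,y)\le2p(y)$. Then $\mathfrak s(-\infty,y)=\infty$, since otherwise $-\infty$ would be accessible. In both cases $H^-_\lambda(y)\le4p(y)$.

The bounds for $q$ follow by reflection. For the last assertions, use (5.1), (5.2) and $\log(1+4z)\le4\log(1+z)$. ∎

**Lemma 5.2.** *If $x\le y$ and $\lambda t\ge1$, then $\mathbb P_x(X_t>y)\le2e^{\lambda t}Q_\lambda(x,y)^{1/3}$.*

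**Proof.** Write $P=\mathbb P_x(X_t>y)$, and evaluate $p,q,\varrho$ at $y$. By (5.1),
$$P\le\mathbb P_x(T_y\le t)\le e^{\lambda t}\psi(x)/\psi(y).\tag{5.3}$$
Let $g=\mathbf 1_{(y,\infty)}\varphi/\varphi(y)$. For $z>y$, convexity of $\varphi$ and $\psi$ gives
$$1-g(z)\le\min\big(1,q\,\mathfrak s(y,z)\big)\le\varrho\,\big(1+p\,\mathfrak s(y,z)\big)\le\varrho\,\frac{\psi(z)}{\psi(y)}.$$
The process $e^{-\lambda t}\psi(X_t)$ is a positive local martingale. Therefore
$$P\le\mathbb P_y(X_t>y)\le\mathbb E_yg(X_t)+e^{\lambda t}\varrho.$$
Next, $\int g^2d\mathfrak m\le\int g\,d\mathfrak m=q/\lambda$. Monotonicity of $h_t(y,y)$ gives
$$\frac{1-e^{-2}}\lambda\,h_{2t}(y,y)\le\int_0^\infty e^{-\lambda r}h_r(y,y)\,dr=\frac1{p+q}.$$
By Cauchy–Schwarz and symmetry,
$$\big(\mathbb E_yg(X_t)\big)^2\le h_{2t}(y,y)\int g^2d\mathfrak m\le\frac{\varrho}{1-e^{-2}}.$$
Hence $P\le2e^{\lambda t}\sqrt\varrho$. Multiplying the square of this bound by (5.3) gives $P^3\le4e^{3\lambda t}Q_\lambda(x,y)$. ∎

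**Proof of Theorem 5.1.** *Necessity.* Suppose that GCB propagates. By (2.3), for $K$ large we have $\mathbb P_r(X_t>Kr)\le Ce^{-r^2}$ for all $t\le T$. Thus
$$Q_\lambda(r,Kr)\le Ce^{-r^2}+e^{-Tr^2}\qquad\text{for }\lambda\ge r^2.$$
Under propagation on path space, the same bound holds for $\mathbb E_re^{-r^2T_{Kr}}$. Under the property in part 3, Lemma 2.1(1) applies to the transition kernels for all $t\ge0$. It gives $Q_\lambda(r,Kr)\le Ce^{-r^2}$ for every $\lambda>0$. In each case Lemma 5.1, applied to $X$ and to $-X$, gives the required growth.

*Sufficiency in part 1.* Suppose that $J_\lambda(r,Kr)\ge cr^2$ for all large $r$ and all $\lambda\ge r^2$. Let $0<t\le\delta:=c/24$, and take $\lambda=\max(r^2,1/t)$. For $x\le r$, the two lemmas give
$$\mathbb P_x(X_t>Kr)\le\mathbb P_r(X_t>Kr)\le2e^{1+\delta r^2-cr^2/12}=2e^{1-cr^2/24}.$$
Together with the reflected estimate, this gives constants $C,c',K'$ such that, for $t\le\delta$,
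$$\mathbb P_x(|X_t|>R)\le Ce^{-c'R^2}\qquad\text{whenever }R\ge K'(1+|x|).\tag{5.4}$$
Thus $(|X_t|-K'(1+|X_0|))^+$ has bounded $N$-norm, whatever the initial law. So $N(\mu_t)\le C'(1+N(\mu))$ for $t\le\delta$. The Markov property extends this to $[0,T]$ with a larger constant.

*Sufficiency in part 3.* Take $\lambda=1/t$. Then (5.4) holds for all $t>0$ with the same constants, and $\sup_tN(\mu_t)<\infty$.

*Sufficiency in part 2.* For $x\le r$, Lemma 5.1 gives
$$\mathbb P_x(T_{Kr}\le\delta)\le\exp\big(\delta r^2-\tfrac14I_{r^2}(r,Kr)\big).$$
For small $\delta$, this bound and its reflection give condition (b) of Theorem 3.1. ∎

## 6 Optimality of the growth conditions

Let $\omega:\mathbb R\to[1,\infty)$ be smooth, even, unbounded and nondecreasing on $\mathbb R_+$, with $(1+|x|)(|\omega'|+|\omega''|)\le1$. Such a function can grow as slowly as we wish.

In the first two examples $\sigma=\sqrt2\,I$, and the Jacobian of $b$ is $O(R^2\omega(R)^2)$ on the ball of radius $R$. They show that each part of Theorem 4.1 fails if $R^2$ in Condition 4.1 is multiplied by any function tending to infinity.

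### 6.1 Linear gain without propagation

Let $d=1$, $g(x)=x\omega(x)$, $F(x)=\int_0^xg$, and
$$b=g\,(1+3\sin F).$$
A control must pay for each of the many small barriers in this drift, whereas the noise crosses them easily. Since $\omega(x)\le\omega(0)+\log(1+|x|)$, the function $V=\log(e+x^2)$ satisfies $LV\le CV$. So there is no explosion.

Along a controlled trajectory, $u^2=(\dot y-b)^2\ge4b^-(y)\dot y$, where $b^-$ is the negative part of $b$. If $y(t)=R>r=|y(s)|$, then
$$\|u\|_{L^2}^2\ge4\int_r^Rb^-(x)\,dx=4\int_{F(r)}^{F(R)}(1+3\sin z)^-dz\ge c(R^2-r^2)-C.$$
As $b$ is odd, this proves linear gain.

On the other hand $F\le B\le F+6$. For $y\ge r\ge2$ we get
$$\mathfrak s(r/2,y)\ge e^{-F(y)-6},\qquad\mathfrak m(r/2,y)\le e^{F(y)+6}/g(r/2).$$
Hence, for every $K$,
$$I_{r^2}(r,Kr)\le e^6Kr\Big(1+\frac{2r}{\omega(r/2)}\Big)=o(r^2).$$
By Theorem 5.1, GCB does not propagate on path space. Since (G) holds, Theorem 3.1 shows that it does not propagate.

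### 6.2 Propagation without linear gain

Here the fast trajectories lie in an unstable channel from which the noise expels the process, as in noise-induced stabilization [HM].

Let $d=2$ and $\ell=(1+x_1^2)\omega(x_1)$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$b(x)=\chi(x_2)\,\big(x_1\omega(x_1),\ \ell x_2\big).$$
The uncontrolled trajectory from $(r,0)$, $r>0$, satisfies $y_1(T)\ge re^{T\omega(r)}$. So linear gain fails.

Put $z=\ell x_2^2$ and $U=e^\Phi$, where
$$\Phi=C_0+\frac{|x|^2}{80}-\frac14\log(1+z).$$
For $C_0$ large, $\Phi$ is comparable to $1+|x|^2$. The first two $x_1$-derivatives of $\log(1+z)$ are bounded, while
$$\partial_2\log(1+z)=\frac{2\ell x_2}{1+z},\qquad\partial_2^2\log(1+z)=\frac{2\ell(1-z)}{(1+z)^2}.$$
We have $LU/U=\langle b,\nabla\Phi\rangle+\Delta\Phi+|\nabla\Phi|^2$. Using $\langle x,b\rangle\le5\chi\ell$ and $(v+v')^2\le2v^2+2v'^2$, we find
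$$\frac{LU}U\le C(1+|x|^2)+\ell\Big[\chi\Big(\frac18-\frac z{2(1+z)}\Big)+\frac{2z-1}{2(1+z)^2}\Big].$$
If $|x_2|\le1$, the bracket equals $-\frac{3(z-1)^2}{8(1+z)^2}\le0$. If $|x_2|\ge1$, then $z\ge\ell\ge1$, and the bracket is at most $1/z\le1/\ell$. Thus condition (c) holds, and GCB propagates.

### 6.3 Propagation without a Lyapunov function

Let $d=1$, $b=0$ and $\sigma=\sqrt2\,e^{\varepsilon x^2}$, with any $\varepsilon>0$. This diffusion is in natural scale and does not explode. The finite measure $\mathfrak m(dx)=e^{-2\varepsilon x^2}dx$ is invariant. By monotonicity in the starting point, for $r>0$, $x\le r$ and all $t$,
$$\mathbb P_x(X_t>2r)\le\frac{\mathfrak m(2r,\infty)}{\mathfrak m(r,\infty)}\le e^{-2\varepsilon r^2}.$$
So (5.4) holds for all $t$, and GCB propagates. However,
$$I_{r^2}(r,Kr)\le Kr\big(2/r+r^2\mathfrak m(r/2,\infty)\big)$$
stays bounded as $r\to\infty$. Hence (a), (b) and (c) fail. In the last assertion of Theorem 3.1, the bound $o(R^2)$ in (G) therefore cannot be replaced by $\varepsilon R^2+C$.

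## A An approximation lemma for supersolutions

The proof below combines Krylov's method of shaking the coefficients [Kr] with the inf-convolution used for viscosity solutions [Is]. It requires no ellipticity.

**Lemma A.1.** *Assume (H), and let $R\ge1$ and $\lambda,\eta>0$. There is $w\in\mathscr C^\infty([0,T]\times\mathbb R^d)$ such that $0\le w\le2$, $w\ge1$ for $|x|\ge R+3$, and*
$$(\partial_t+L)w\le\lambda w,\qquad w(s,x)\le\mathbb E_{s,x}\big[e^{-\lambda(\tau_R-s)};\tau_R\le T\big]+\eta.$$
*If $b$ and $\sigma$ do not depend on time, $w$ can be chosen independent of time, with the last bound replaced by $\mathbb E_xe^{-\lambda\tau_R}+\eta$.*

**Proof.** Multiply $b$ and $\sigma$ by a smooth compactly supported cutoff equal to $1$ for $|x|\le R+4$. Extend them to $t\in[-1,0]$ by their values at $0$. They are now bounded, uniformly continuous, and Lipschitz in $x$ with some constant $\Lambda_0$. The law of $\tau_R$ is unchanged.

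Let $f(x)=\min(1,(|x|-R)^+)$ and
$$v(s,x)=\mathbb E_{s,x}\sup_{s\le t\le T}e^{-\lambda(t-s)}f(X_t).$$
The function $v$ is continuous, takes values in $[0,1]$, and equals $1$ for $|x|\ge R+1$. So it is uniformly continuous. It is bounded by the expectation in the statement, and the Markov property gives
$$e^{-\lambda(t-s)}\,\mathbb E_{s,x}v(t,X_t)\le v(s,x).\tag{A.1}$$

Let $\varepsilon\in(0,1)$. Choose $h_0\in(0,\varepsilon)$ such that time shifts of size at most $h_0$ change $b$ and $\sigma$ by at most $\varepsilon$. Fix $h\in[0,h_0]$, $|z|\le\varepsilon$ and $s\ge0$. Let $X_s=x$, and let $X'$ solve
$$dX'_t=b(t-h,X_t')\,dt+\sigma(t-h,X'_t)\,dW_t,\qquad X'_s=y,$$
with the same Brownian motion. Put $\Delta=X+z-X'$. The coefficients of the two equations differ by at most $(\Lambda_0+1)(|\Delta|+\varepsilon)$. By Itô's formula and Gronwall's lemma,
$$\mathbb E\big(|\Delta_t|^2+\varepsilon^2\big)\le e^{A(t-s)}\big(|x+z-y|^2+\varepsilon^2\big),\tag{A.2}$$
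where $A\ge\lambda$ depends only on $\Lambda_0$ and $\lambda$.

Set $\theta=\lambda/A\le1$ and
$$\Psi(s,x)=\inf_y\big\{v(s,y)+2(|x-y|^2+\varepsilon^2)^\theta\big\}.$$
This function is upper semicontinuous, and $0\le\Psi\le v+2\varepsilon^{2\theta}$. Using (A.1) for $X'$, then (A.2) and Jensen's inequality, we get
$$\begin{aligned}
e^{-\lambda(t-s)}\,\mathbb E\,\Psi(t-h,X_t+z)&\le e^{-\lambda(t-s)}\,\mathbb E\big[v(t-h,X'_t)+2(|\Delta_t|^2+\varepsilon^2)^\theta\big]\\
&\le v(s-h,y)+2(|x+z-y|^2+\varepsilon^2)^\theta.
\end{aligned}$$
Taking the infimum over $y$ shows that each translate $\Psi(\cdot-h,\cdot+z)$ satisfies (A.1).

Let $w$ be the average of these translates against a smooth probability density supported in $(0,h_0)\times\{|z|<\varepsilon\}$. Then $w$ is smooth, has bounded derivatives, and satisfies (A.1). Differentiating at $t=s$ gives $(\partial_t+L)w\le\lambda w$ for the cut-off coefficients.

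The exponent $\theta$ does not depend on $\varepsilon$, so we may assume $2\varepsilon^{2\theta}\le1$. Then $w\le2$, and $\Psi=1+2\varepsilon^{2\theta}$ for $|x|\ge R+2$. Hence $w$ equals this constant for $|x|\ge R+3$, and the differential inequality also holds for the original coefficients. For $\varepsilon$ small enough, uniform continuity of $v$ gives $w\le v+\eta$.

In the time-homogeneous case, take the supremum over all $t\ge s$ in the definition of $v$, and average over $z$ only. ∎

## References

[BGW] H. Boedihardjo, X. Geng, S. Wang, Optimal tail estimates for differential equations driven by fractional Brownian motion, arXiv:2610.06152.

[BS] A. N. Borodin, P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser, 2002.

[CCR] J.-R. Chazottes, P. Collet, F. Redig, Evolution of Gaussian concentration bounds under diffusions, *Markov Process. Related Fields* 27 (2021); first posted on arXiv in March 2019.

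[CGM] P. Cattiaux, A. Guillin, F. Malrieu, Probabilistic approach for granular media equations in the non uniformly convex case, arXiv:math/0603541.

[CHJ] S. Cox, M. Hutzenthaler, A. Jentzen, Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations, arXiv:1309.5595.

[DGW] H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, *Ann. Probab.* 32 (2004), 2702–2732.

[FW] M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[Ha] M. Hairer, Exponential mixing properties of stochastic PDEs through asymptotic coupling, *Probab. Theory Related Fields* 124 (2002).

[HHM] A. Hudde, M. Hutzenthaler, S. Mazzonetto, A stochastic Gronwall inequality and applications to moments, strong completeness, strong local Lipschitz continuity, and perturbations, arXiv:1903.08727.

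[HM] D. P. Herzog, J. C. Mattingly, Noise-induced stabilization of planar flows I, *Electron. J. Probab.* 20 (2015).

[IM] K. Itô, H. P. McKean, *Diffusion Processes and their Sample Paths*, Springer, 1965.

[Is] H. Ishii, On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, *Funkcial. Ekvac.* 38 (1995).

[Kh] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[KK] I. S. Kac, M. G. Krein, On the spectral functions of the string, *Amer. Math. Soc. Transl.* (2) 103 (1974).

[Kr] N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* 117 (2000).

[Liu] Y. Liu, Gaussian integrability of distance function under the Lyapunov condition, arXiv:1409.8496.

[Mo] P. Monmarché, Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity, arXiv:2603.00773.
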